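# Nonparametric Testing under Few-Bit Quantization with Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression function is observed with iid noise of unknown density, and every response passes through the same undithered threshold quantizer with $k$ levels. We determine, up to constants, the minimax $L^2$ rate of testing against Sobolev alternatives of integer order $m\ge2$. The null hypothesis is either a given smooth increasing function, up to an additive constant, or linearity. We assume that the null slope is bounded below, that the range of the null is at least three times the widest bounded cell, and that the thresholds are bounded. The noise density must be locally bounded below and have a square-integrable derivative.

For each fixed $k$, one formula in the cell widths gives the rate uniformly over all such quantizers, including those that change with the sample size $n$. It follows that the full-data rate $n^{-2m/(4m+1)}$ needs exactly four levels if the thresholds may depend on $n$, and exactly eight if they may not. A uniform quantizer on a fixed interval needs of order $n^{2/(4m+1)}$ levels.

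## 1. Introduction

Measurements are usually rounded before anyone analyzes them. The designer of the rounding device must choose the number of levels and the positions of the thresholds, often without knowing the noise distribution. We study how these choices limit nonparametric inference.

Consider the model
$$y_i=g(i/n)+\epsilon_i,\qquad i=1,\dots,n,$$
where the errors are iid with unknown distribution function $F$. A $k$-level quantizer with thresholds $t_0<\dots<t_{k-2}$ records only the cell that contains $y_i$. We wish to test
$$H_0:\ g-g_*\text{ is constant},\tag{1}$$
for a given $g_*$, or to test that $g$ is linear. The constant is left free because it can be absorbed into the noise. With unquantized data, the minimax separation rate over a Sobolev ball of order $m$ is $n^{-2m/(4m+1)}$ (Ingster, 1993).

Li, Liu, Xu and Shang (2019) studied spline tests that retain this rate after uniform quantization and local averaging. They do not assume that the noise density is smooth or positive. Their quantization step must be of smaller order than the separation rate, so the first stage takes of order $\log n$ bits per observation. They give no lower bound specific to quantization. For a simple null they subtract $g_*$ before quantizing, whereas their linearity test quantizes the raw responses. We always quantize the raw responses.

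Two other lines of work avoid the difficulty considered here. The first assumes that the noise law is known (Zhu and Lafferty, 2018; Kipnis and Duchi, 2022; Szabó, Vuursteen and van Zanten, 2023). The second allows unknown noise but randomizes the thresholds from one observation to the next (Wang, Ishwar and Saligrama, 2007; Chen, Ng and Wang, 2023; Hill and Slawski, 2026).

With unknown noise and no dithering, a distortion of $g$ can be hidden by a distortion of $F$. As an identification problem this is old: see Levine (1970), Ridder (1990), and, for the role of irrational rotations, D'Haultfœuille and Février (2015). The closest rate results we know concern linear inverse problems with a known operator. Johnstone and Raimondo (2004) and De Canditiis and Pensky (2006) used Diophantine approximation in boxcar deconvolution. Laurent, Loubes and Marteau (2012) and Ingster, Sapatinas and Suslina (2012) expressed testing rates through inverse fourth powers of singular values. Our formula has that form, although our problem is nonlinear and its operator depends on the unknown pair $(g,F)$.

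Our main result, Theorem 1, gives the minimax rate of every quantizer with a fixed number of levels, under the conditions of Section 2.1. Cells may be arbitrarily narrow, and no arithmetic condition is placed on their widths. Optimizing the formula gives the following best possible **squared** separation rates.

| Levels $k$ | Thresholds fixed as $n\to\infty$ | Thresholds may depend on $n$ |
|---|---|---|
| 2 | $1$ | $1$ |
| 3 | $1$ | $n^{-2m/(2m+1)}$ |
| 4 | $n^{-m/(m+1)}$ | $n^{-4m/(4m+1)}$ |
| 5 | $n^{-2m/(2m+1)}$ | $n^{-4m/(4m+1)}$ |
| 6 | $n^{-3m/(3m+1)}$ | $n^{-4m/(4m+1)}$ |
| 7 | $(\sqrt{\log n}/n)^{4m/(4m+1)}$ | $n^{-4m/(4m+1)}$ |
| $\ge8$ | $n^{-4m/(4m+1)}$ | $n^{-4m/(4m+1)}$ |

Thus two bits per observation are necessary and sufficient for a quantizer tuned to $n$, and three bits for a fixed one. Almost every admissible three-bit quantizer attains the full-data rate, while the uniform one admits no uniformly consistent test at small separations.

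Section 2 constructs the test and Section 3 states its optimality. Section 4 treats linearity and quantizers with many levels. Proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the $L^2$ norm on the domain of a function, $\|\cdot\|_{\sup}$ for the supremum norm, and $\|h\|_m^2=\sum_{i=0}^m\|h^{(i)}\|^2$. The Hilbert–Schmidt norm is $\|\cdot\|_{HS}$. Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the parameters $m,R,L,k,\eta$ below.

## 2. Methodology

### 2.1 Conditions

Fix an integer $m\ge2$, a radius $R\ge9$ and an error level $\eta\in(0,1)$. Let $F_0$ and $f_0$ be the standard normal distribution function and density, and fix $L\ge2/f_0(3R+1)$. The parameter space consists of all $(g,F)$ such that $\|g\|_m\le R$ and $F$ has an absolutely continuous density $f$ with
$$\|f\|_{\sup}\le L,\qquad\|f'\|\le L,\qquad f\ge1/L\ \text{ on }[-3R,3R].$$

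Let $\tau_j=t_j-t_{j-1}$, $1\le j\le k-2$, be the widths of the bounded cells. Put $\ell=\max_j\tau_j$, with $\ell=1$ if $k=2$.

**Condition (G).** $\sum_{i=0}^m\|g_*^{(i)}\|_{\sup}\le R-1$, $\ g_*'\ge1/R$, and $g_*(1)-g_*(0)\ge3$.

**Condition (Q).** All thresholds lie in $[-R,R]$, and $\ell\le1$.

The *minimax separation radius* $\rho_n(t)$ is the infimum of the $\rho>0$ for which some test based on the quantized data has worst-case type I and type II error probabilities summing to at most $\eta$. The null is (1), and the alternative is $\inf_c\|g-g_*-c\|\ge\rho$. Both range over the parameter space.

### 2.2 Shift Contrasts

Let $V=[v_0,v_1]$ be the range of $g_*$, and let $x_*$ be its inverse. Define
$$d(s)=g(x_*(s))-s,\qquad P_j(s)=F(t_j-s-d(s)),\qquad s\in V.$$
Then $\|d\|_m\lesssim1$ and $\inf_c\|d-c\|\asymp\inf_c\|g-g_*-c\|$. On $U_j=[v_0,v_1-\tau_j]$, put
$$\nabla_jh(s)=h(s+\tau_j)-h(s),\qquad J_j(s)=P_j(s+\tau_j)-P_{j-1}(s).$$
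Under $H_0$ every $J_j$ vanishes, whatever $F$ is.

Partition $[0,1]$ into $\lfloor n/3\rfloor$ intervals of length $O(1/n)$, the $l$th containing the design points with indices $3l-2,3l-1,3l$. For $a\in\{0,1,2\}$, let $Y_j^a$ equal $1\{y_{3l-a}\le t_j\}$ on the $l$th interval. We obtain independent estimates
$$\widehat J_j^{\,a}(s)=Y_j^a(x_*(s+\tau_j))-Y_{j-1}^a(x_*(s)),\qquad a=1,2.$$
Subsample $0$ is reserved for the linearity test.

### 2.3 The Test Statistic

View $\nabla_j$ as an operator from $L^2(V)$ to $L^2(U_j)$, and set
$$\Omega_j=\tau_jI+\nabla_j\nabla_j^*,\qquad Ah=(\Omega_j^{-1/2}\nabla_jh)_j\in\mathcal K:=\bigoplus_jL^2(U_j).$$
For a cutoff $N$, Lemma 9 constructs a finite-rank positive semidefinite operator $W$ on $\mathcal K$ by solving a deterministic eigenvalue problem.

Let $e_{jp}(s)=\cos(\pi p(s-v_0)/|U_j|)$, and regard $X_{jp}^a=\Omega_j^{-1/2}(e_{jp}\widehat J_j^{\,a})$ as an element of the $j$th summand of $\mathcal K$. We reject for large values of
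$$T=\sum_{j=1}^{k-2}\sum_{p\ge0}(1+p)^{-2}\langle WX_{jp}^1,X_{jp}^2\rangle.\tag{2}$$
The contrast $J_j$ equals $\nabla_jd$ times an unknown factor with one derivative. The sum over $p$ protects against all such factors at once, so the test never estimates $F$.

## 3. Asymptotic Theory

### 3.1 The Rate of an Arbitrary Quantizer

Let $M=\lfloor1/\ell\rfloor$ and $\Lambda=M\ell\in(1/2,1]$. Define
$$D_\nu^2=\sum_{j=1}^{k-2}\frac{\sin^2(\pi\nu\tau_j/\Lambda)}{\tau_j},\qquad S(N)=\sum_{\nu=1}^N\left(1+D_\nu^{-4}\right),$$
with $1/0=\infty$, and
$$\delta_n(t)^2=\min_{N\ge0}\left\{(N+1)^{-2m}+\frac{\sqrt{S(N)}}n\right\}.\tag{3}$$

**Theorem 1.** *There are $c,C,n_0>0$, depending only on $m,R,L,k,\eta$, such that*
$$c\,\delta_n(t)\le\rho_n(t)\le C\,\delta_n(t)$$
*for all $n\ge n_0$, all $g_*$ satisfying Condition (G), and all $k$-level quantizers satisfying Condition (Q).*

The terms $1$ in $S(N)$ give the classical rate. The terms $D_\nu^{-4}$ are the cost of not knowing $F$. They are large when every cell width is close to a multiple of the period $\Lambda/\nu$.

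### 3.2 Quantizers Tuned to the Sample Size

**Theorem 2.** *Assume Conditions (G) and (Q), and let $n\ge n_0$.*

1. *If $k=2$, then $\rho_n(t)\asymp1$.*
2. *If $k=3$, then $\rho_n(t)^2\asymp\min\{1,\ell^{2m}+(n\ell)^{-1}\}$. The best choice of $\ell$ gives order $n^{-2m/(2m+1)}$.*
3. *If $k=4$, the wider bounded cell has width $\asymp\sqrt h$ and the other has width $\asymp h$, with $0<h\le1$, then*
$$\rho_n(t)^2\lesssim h^{2m}+(n\sqrt h)^{-1}.$$
*The choice $h=n^{-2/(4m+1)}$ attains the full-data rate.*

In part 3, the wider cell detects slowly varying distortions of $F$. The narrower cell detects the oscillating distortions that the wider one misses.

### 3.3 Fixed Quantizers

Let $r=k-3$, and define
$$\varrho_{n,k}^2=\begin{cases}1,&k\le3,\\ n^{-mr/(mr+1)},&k=4,5,6,\\ (\sqrt{\log n}/n)^{4m/(4m+1)},&k=7,\\ n^{-4m/(4m+1)},&k\ge8.\end{cases}$$

**Theorem 3.** *Assume Conditions (G) and (Q), with $t$ fixed as $n\to\infty$. Constants may depend on $t$.*

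1. *Every $t$ satisfies $\rho_n(t)\gtrsim\varrho_{n,k}$.*
2. *If $k\ge4$ and $\tau_j$ is proportional to $2^{-j/(k-2)}$, then $\rho_n(t)\asymp\varrho_{n,k}$.*
3. *If $k\ge8$, then $\rho_n(t)\asymp n^{-2m/(4m+1)}$ for Lebesgue-almost every $t$.*

## 4. Extensions

### 4.1 Testing Linearity

Let $\mathcal L=\{x\mapsto\beta x+c:\ 3\le\beta\le R/3,\ c\in\mathbb R\}$. Define $\rho_n^{\rm lin}(t)$ as before, with null $g\in\mathcal L$ and alternative $\inf_{h\in\mathcal L}\|g-h\|\ge\rho$.

**Theorem 4.** *Under Condition (Q), Theorems 1–3 hold with $\rho_n^{\rm lin}$ in place of $\rho_n$.*

### 4.2 Quantizers with Many Levels

**Theorem 5.** *Consider the test of (1) under Condition (G), or the linearity test above, with $n$ large. The constants below do not depend on the number of levels.*

1. *Suppose the thresholds lie on a grid of step $\Delta\le1/8$ and include all its points in $[-1,1]$. Then the minimax radius is of order $\Delta^m+n^{-2m/(4m+1)}$.*
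2. *For the thresholds $\{0\}\cup\{2^{-i}:i\ge0\}$, the minimax radius is of order $n^{-2m/(4m+1)}$, and each quantized observation has entropy $O(1)$.*

A uniform quantizer is therefore rate optimal exactly when $\Delta\lesssim n^{-2/(4m+1)}$. For our noise class, the need for order $\log n$ bits per observation comes from the equal spacing of the thresholds.

## 5. Discussion

The results count bits per observation at the point of measurement. They do not address later compression of the quantized sample. The lower bounds concern one threshold quantizer applied to all observations, and need not hold under dithering or a parametric noise model.

The lower bound on the null slope matters. Shift contrasts compare design points whose null values differ by a cell width, and critical points of $g_*$ change the density of such pairs. We do not know the rate for such nulls. We also do not know whether (3) holds with constants independent of $k$.

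## References

- Cassels, J. W. S. (1957). *An Introduction to Diophantine Approximation*. Cambridge University Press.
- Chen, J., Ng, M. K. and Wang, D. (2023). Quantizing heavy-tailed data in statistical estimation. arXiv:2212.14562.
- De Canditiis, D. and Pensky, M. (2006). Simultaneous wavelet deconvolution in periodic setting. *Scand. J. Statist.* 33.
- D'Haultfœuille, X. and Février, P. (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica* 83.
- Hill, D. and Slawski, M. (2026). Linear regression from 1-bit quantized data. arXiv:2603.28989.
- Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives I–III. *Math. Methods Statist.* 2.
- Ingster, Yu. I., Sapatinas, T. and Suslina, I. A. (2012). Minimax signal detection in ill-posed inverse problems. *Ann. Statist.* 40.
- Johnstone, I. M. and Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. *Ann. Statist.* 32.
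- Kipnis, A. and Duchi, J. C. (2022). Mean estimation from one-bit measurements. *IEEE Trans. Inform. Theory* 68.
- Laurent, B., Loubes, J.-M. and Marteau, C. (2012). Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. *Electron. J. Stat.* 6.
- Levine, M. V. (1970). Transformations that render curves parallel. *J. Math. Psych.* 7.
- Li, K., Liu, R., Xu, G. and Shang, Z. (2019). Nonparametric inference under B-bits quantization. arXiv:1901.08571.
- Ridder, G. (1990). The non-parametric identification of generalized accelerated failure-time models. *Rev. Econ. Stud.* 57.
- Schmidt, W. M. (1964). Metrical theorems on fractional parts of sequences. *Trans. Amer. Math. Soc.* 110.
- Szabó, B., Vuursteen, L. and van Zanten, H. (2023). Optimal high-dimensional and nonparametric distributed testing under communication constraints. *Ann. Statist.* 51.
- Wang, Y., Ishwar, P. and Saligrama, V. (2007). One-bit distributed sensing and coding for field estimation in sensor networks. arXiv:cs/0701196.
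- Zhu, Y. and Lafferty, J. (2018). Distributed nonparametric regression under communication constraints. arXiv:1803.01302.

## Appendix A. Structure of the Proofs

- Lemma 6 writes the signal exactly as a multiple of $\nabla_jd$, and Lemma 7 bounds the noise.
- Lemma 8 counts the smooth directions on which $A$ is small, using Neumann bracketing from spectral theory. Lemma 9 turns this count into $W$.
- Lemma 10 controls $T$ and yields the upper bound in Theorem 1.
- The lower bound applies Ingster's random-sign method to a joint distortion of $g$ and $F$.
- Lemma 11 evaluates the sums needed for fixed quantizers.

## Appendix B. Useful Lemmas

In Lemmas 6–10 we assume $k\ge3$ and Conditions (G) and (Q).

**Lemma 6.** *We have $J_j=-w_j\nabla_jd$, where $1/L\le w_j\le L$ and $\|1/w_j\|_1\lesssim1$, with $\|\cdot\|_1$ the first-order Sobolev norm.*

*Proof.* Put $\Psi_\theta(s)=t_{j-1}-s-(1-\theta)d(s)-\theta d(s+\tau_j)$. Then $J_j=F(\Psi_1)-F(\Psi_0)$, so the identity holds with $w_j=\int_0^1f(\Psi_\theta)\,d\theta$. Both $\Psi_0$ and $\Psi_1$ are a threshold minus a value of $g$. Since $\|g\|_{\sup}\le2R$, they lie in $[-3R,3R]$, which gives the bounds on $w_j$.

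Suppose first that $f$ is smooth, and let $G(v)=\int_{-\infty}^v(f')^2\le L^2$. For $\Psi=\Psi_\theta$,
$$\int\big((f\circ\Psi)'\big)^2=\int(G\circ\Psi)'\,\Psi'=\big[G(\Psi)\Psi'\big]-\int G(\Psi)\Psi''\lesssim1,$$
because $m\ge2$. Mollification and weak lower semicontinuity extend the bound to general $f$. Hence $\|w_j'\|\lesssim1$, and the claim follows. ∎

**Lemma 7.** *Let $\bar X_{jp}=\Omega_j^{-1/2}(e_{jp}J_j)$ and $\gamma_{jp}=1+\min(1,p^2\tau_j^2)/\tau_j$. For every $\varphi\in L^2(U_j)$,*
$$E\langle X_{jp}^a-\bar X_{jp},\varphi\rangle^2\lesssim\frac{\gamma_{jp}}n\|\varphi\|^2,\qquad\text{and}\qquad\sum_{p\ge0}\frac{\gamma_{jp}}{(1+p)^2}\lesssim1.$$

*Proof.* Abbreviate $Y_j^a\circ x_*$ to $Y_j$. Then
$$\langle\widehat J_j^{\,a},\varphi\rangle=\langle(Y_j-Y_{j-1})(\cdot+\tau_j),\varphi\rangle+\langle Y_{j-1},\nabla_j^*\varphi\rangle.$$
The two processes on the right are constant on intervals of length $O(1/n)$, and each takes independent values on different intervals. Their pointwise variances are at most $L\tau_j$ and $1$.

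The functions $P_j-P_{j-1}$ and $P_{j-1}$ have Lipschitz constants $O(\sqrt{\tau_j})$ and $O(1)$, since $f$ is Hölder continuous of order $1/2$. The discretization biases are therefore $O(\sqrt{\tau_j}/n)$ and $O(1/n)$. Cauchy–Schwarz on each interval gives
$$E\langle\widehat J_j^{\,a}-J_j,\varphi\rangle^2\lesssim n^{-1}\big(\tau_j\|\varphi\|^2+\|\nabla_j^*\varphi\|^2\big)=n^{-1}\langle\Omega_j\varphi,\varphi\rangle.$$

With $\varphi$ extended by zero, $\nabla_j^*\varphi=\varphi(\cdot-\tau_j)-\varphi$. Consequently
$$\|\nabla_j^*(e_{jp}\varphi)\|\lesssim\|\nabla_j^*\varphi\|+\min(1,p\tau_j)\|\varphi\|,$$
and so $\langle\Omega_j(e_{jp}\varphi),e_{jp}\varphi\rangle\lesssim\gamma_{jp}\langle\Omega_j\varphi,\varphi\rangle$. Replacing $\varphi$ by $\Omega_j^{-1/2}\varphi$ proves the first claim. For the second, split the sum at $p=1/\tau_j$. ∎

Let $\mathcal H$ be the space of real functions on $V$ with finite $\|\cdot\|_m$ norm and integral zero.

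**Lemma 8.** *There are constants $c_1,c_2$ with the following property. For every integer $N\ge1$ and every $\lambda>0$, the inequality*
$$\|d\|^2\le c_1\left(\lambda^{-1}\|Ad\|^2+N^{-2m}\|d\|_m^2\right)\tag{4}$$
*holds on a subspace of $\mathcal H$ whose codimension is at most a constant times*
$$\mathcal N(\lambda)=\#\{1\le\nu\le2N:\ \min(1,D_\nu^2)\le c_2\lambda\}.$$

*Proof.* We use the elementary bounds
$$D_\nu^2\lesssim\ell\nu^2,\qquad D_{\nu+\nu'}\le D_\nu+D_{\nu'}.\tag{5}$$
If $\lambda\ge\min(1,\ell N^2)$, then $\mathcal N(\lambda)\ge N$ for large $c_2$. Require $d$ to be orthogonal to polynomials of degree below $m$ on each of $N$ equal subintervals. These $mN$ conditions give $\|d\|\lesssim N^{-m}\|d\|_m$. From now on, assume $\lambda<\min(1,\ell N^2)$.

*Step 1: localization.* The formula for a minimum-norm solution gives
$$\|\Omega_j^{-1/2}\nabla_jd\|^2=\min_{h\in L^2(V)}\left\{\tau_j^{-1}\|\nabla_j(d-h)\|^2+\|h\|^2\right\}.$$
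Let $h_j$ be the minimizer. Divide $V$ into $P=\max(1,\lfloor\sqrt{\lambda/\ell}\rfloor)$ intervals of equal length $b$. Since $3\le|V|\le R$,
$$b\ge3\sqrt\ell\ge3\ell,\qquad b^2/\ell\lesssim1/\lambda.$$
For one such interval $I$, put
$$\mathcal E_I=\sum_j\left\{\tau_j^{-1}\int_{s,\,s+\tau_j\in I}|\nabla_j(d-h_j)(s)|^2\,ds+\|h_j\|_I^2\right\}.$$
Then $\sum_I\mathcal E_I\le\|Ad\|^2$.

*Step 2: a periodic approximation.* Rescale a fixed smooth, compactly supported probability density to the leftmost part of $I$ of length $b/(m+2)$. Convolve it with the uniform density on $[0,\ell]$, doing so $m$ times if $b\ge(m+2)\ell$ and once otherwise. Call the result $\chi$. Every translate $\chi(\cdot-\tau)$ with $0\le\tau\le\ell$ is supported in $I$, and
$$\|\chi^{(i)}\|_{\sup}\lesssim b^{-1-i}\quad(i\le m),\qquad\ell\sum_{l\in\mathbb Z}\chi(s+l\ell)=1.$$

Define the $\ell$-periodic function $h^\circ(s)=\ell\sum_l\chi(s+l\ell)h(s+l\ell)$. With $\omega_q=2\pi q/\ell$, its Fourier coefficients are $\hat h_q=\int\chi h\,e^{-\mathrm i\omega_qs}ds$. Parseval's identity and Cauchy–Schwarz show that any bounded $\tilde\chi$ supported in $I$ satisfies
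$$\sum_q\Big|\int\tilde\chi h\,e^{-\mathrm i\omega_qs}ds\Big|^2\lesssim b\,\|\tilde\chi\|_{\sup}^2\|h\|_I^2.\tag{6}$$
In particular, $\|h^\circ\|_I^2\asymp b\sum_q|\hat h_q|^2\lesssim\|h\|_I^2$.

Let $j_*$ index a widest cell. For $s\in I$, the difference $h(s)-h^\circ(s)$ is an average of telescoping sums of $\nabla_{j_*}h$, each with at most $b/\ell$ terms. Hence
$$\|h-h^\circ\|_I^2\lesssim(b/\ell)^2\int_{s,\,s+\ell\in I}|\nabla_{j_*}h|^2.$$
Apply this to $d-h_{j_*}$, apply (6) to $h_{j_*}$, and use $b^2\ge\ell$. We obtain
$$\|d-d^\circ\|_I^2\lesssim(b^2/\ell)\,\mathcal E_I\lesssim\mathcal E_I/\lambda.\tag{7}$$

*Step 3: frequencies with large $D$.* For $v=d-h_j$, a change of variables gives
$$\int\chi\,\nabla_jv\,e^{-\mathrm i\omega_qs}ds=(e^{\mathrm i\omega_q\tau_j}-1)\hat v_q+e^{\mathrm i\omega_q\tau_j}\int[\chi(s-\tau_j)-\chi(s)]v(s)e^{-\mathrm i\omega_qs}ds.$$
The bracket integrates to zero against every $\ell$-periodic function, so we may replace $v$ by $v-d^\circ$ in the last integral. The bracket is also $O(\tau_j/b^2)$. By (6) and (7),
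$$b\sum_q\frac{\sin^2(\pi q\tau_j/\ell)}{\tau_j}|\hat v_q|^2\lesssim\mathcal E_I+\frac{\tau_j}{b^2}\|v-d^\circ\|_I^2\lesssim\mathcal E_I.$$
If $D_{|q|M}^2>\lambda$, then the weight on the left exceeds $\lambda/k$ for some $j$. Applying (6) to $h_j$ and using $\lambda<1$, we get
$$b\sum_{q:\,D_{|q|M}^2>\lambda}|\hat d_q|^2\lesssim\mathcal E_I/\lambda.\tag{8}$$

*Step 4: high frequencies.* We claim that
$$b\sum_{|q|>N/M}|\hat d_q|^2\lesssim N^{-2m}\sum_{i\le m}\|d^{(i)}\|_I^2.\tag{9}$$
For these frequencies $|\omega_q|\ge N$.

If $b\ge(m+2)\ell$, the Fourier transform of $\chi$ vanishes to order $m$ at every $\omega_q$ with $q\ne0$. Subtracting a polynomial of degree below $m$ from $d$ then leaves $\hat d_q$ unchanged. Subtract a Taylor polynomial, so that the $i$th derivative of the remainder has norm $O(b^{m-i}\|d^{(m)}\|_I)$. Integrating by parts $m$ times and using (6) proves (9).

If $b<(m+2)\ell$, then $b\ge3\sqrt\ell$ forces $b\gtrsim1$. The same integration by parts proves (9) without any subtraction.

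*Step 5: counting conditions.* On each $I$, impose $\hat d_q=0$ for all $1\le q\le N/M$ with $D_{qM}^2\le\lambda$. Let $Q$ be the number of these $q$. If $P>1$, also impose $\hat d_0=0$ on each $I$. If $P=1$, use instead that $\|d\|\le\|d-\hat d_0\|$ on $\mathcal H$. Summing (7)–(9) over $I$ gives (4).

We have imposed at most $2PQ+P\,1\{P>1\}$ real conditions. Since $P\le M$, the $PQ$ integers $qM+i$ with $0\le i<P$ are distinct and at most $2N$. By (5), each has $D_{qM+i}^2\lesssim\lambda$. If $P>1$, then $P\le N$, and $\nu=1,\dots,P$ also satisfy $D_\nu^2\lesssim\lambda$. The number of conditions is thus at most $3\mathcal N(\lambda)$ for large $c_2$. ∎

**Lemma 9.** *If $S(2N)<\infty$, there is a finite-rank positive semidefinite operator $W$ on $\mathcal K$ such that $\|W\|_{HS}^2\lesssim S(2N)$ and*
$$\langle WAd,Ad\rangle\ge\mathcal B(d):=\|d\|^2-2c_1N^{-2m}\|d\|_m^2\qquad\text{for all }d\in\mathcal H.$$

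*Proof.* Choose $\lambda_0>0$ with $\mathcal N(\lambda_0)=0$, and let $\mu=c_1/\lambda_0$. By Lemma 8,
$$\mu\|Ad\|^2-\mathcal B(d)\ge c_1N^{-2m}\|d\|_m^2.$$
The left side therefore defines an equivalent Hilbert norm on $\mathcal H$. The operator $A$ is compact on $\mathcal H$. Hence there is a basis $(d_i)$, orthonormal for the new norm, such that the vectors $Ad_i$ are orthogonal. With $\sigma_i=\|Ad_i\|\to0$,
$$\mathcal B\Big(\sum x_id_i\Big)=\sum(\mu\sigma_i^2-1)x_i^2.$$
For $\sigma_i>0$, give $W$ the eigenvalue $(\mu-\sigma_i^{-2})_+$ on $Ad_i$. Let $W$ vanish on the orthogonal complement. The stated inequality follows.

Consider the span of those $d_i$ whose associated eigenvalue exceeds $c_1/\lambda$. Each nonzero element satisfies $\mathcal B(d)>c_1\|Ad\|^2/\lambda$ and so violates (4). This span therefore has dimension $O(\mathcal N(\lambda))$. Finally,
$$\|W\|_{HS}^2\lesssim\int_0^\infty2y\,\mathcal N(c_1/y)\,dy\lesssim\sum_{\nu\le2N}\max(1,D_\nu^{-4})\le S(2N).\qquad∎$$

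**Lemma 10.** *Let $v_n=\sqrt{S(2N)}/n<\infty$, and let $\bar T$ be (2) with both $X_{jp}^a$ replaced by $\bar X_{jp}$. Then*
$$E(T-\bar T)^2\lesssim v_n^2+v_n\bar T,\qquad\inf_c\|d-c\|^2\lesssim\bar T+N^{-2m},\qquad\bar T\lesssim nv_n\sum_j\frac{\|\nabla_jd\|^2}{\tau_j}.$$

*Proof.* Fix $(j,p)$. Write $X_{jp}^a=\bar X_{jp}+\xi_a$ and $\bar T_{jp}=\langle W\bar X_{jp},\bar X_{jp}\rangle$. The errors $\xi_1,\xi_2$ are independent. By Lemma 7, their second-moment operators have norm $O(\gamma_{jp}/n)$. Since $\|W\|_{HS}\lesssim nv_n$,
$$E\langle W\xi_1,\xi_2\rangle^2\lesssim\gamma_{jp}^2v_n^2,\qquad E\langle W\bar X_{jp},\xi_a\rangle^2\lesssim\gamma_{jp}v_n\bar T_{jp}.$$
Minkowski's inequality, Cauchy–Schwarz and the summability in Lemma 7 give the first bound.

By Lemma 6, $-1/w_j=\sum_pb_{jp}e_{jp}$ with $\sum_p(1+p)^2b_{jp}^2\lesssim1$. Thus $Ad=\sum_{j,p}b_{jp}\bar X_{jp}$, and Cauchy–Schwarz gives $\|W^{1/2}Ad\|^2\lesssim\bar T$. Lemma 9, applied to $d$ minus its mean, yields the second bound.

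The third follows from $\Omega_j\succeq\tau_jI$ and $|J_j|\le L|\nabla_jd|$. ∎

For $\alpha\in\mathbb R^r$ with $r\ge1$, write $[\![\alpha]\!]=\max_j\operatorname{dist}(\alpha_j,\mathbb Z)$. Put
$$H_\alpha(N)=\sum_{q=1}^N[\![q\alpha]\!]^{-4},\qquad H_r(N)=\sum_{i=1}^N(N/i)^{4/r}.$$
The order of $H_r(N)$ is $N^{4/r}$ for $r<4$, $N\log(eN)$ for $r=4$, and $N$ for $r>4$. The next lemma collects standard counting arguments. Its constants may depend on $\alpha$.

**Lemma 11.** *Every $\alpha$ satisfies $H_\alpha(N)\gtrsim H_r(N)$. The reverse inequality holds if $\inf_{q\ge1}q^{1/r}[\![q\alpha]\!]>0$. For $r\ge5$ it holds for almost every $\alpha$.*

*Proof.* Let $x_1\le\dots\le x_N$ be the ordered values of $[\![q\alpha]\!]$, $1\le q\le N$. For $i<N$, divide the torus into equal cubes of side $1/\lfloor(N/(i+1))^{1/r}\rfloor$. Some cube contains $i+1$ of the points $q\alpha$, $0\le q\le N$. Subtracting the one with smallest $q$ gives $x_i\lesssim(i/N)^{1/r}$. This bound is trivial for $i=N$, and the first claim follows.

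Under the stated condition, the points $q\alpha$, $0\le q\le N$, are separated by a constant times $N^{-1/r}$. Comparing volumes gives $x_i\gtrsim(i/N)^{1/r}$.

For almost every $\alpha$ and every $\varepsilon>0$, the discrepancy of $(q\alpha)_{q\le N}$ over boxes is $O(N^{-1+\varepsilon})$ (Schmidt, 1964). Hence $i\le N(2x_i)^r+CN^\varepsilon$, and so $x_i\gtrsim(i/N)^{1/r}$ for $i\ge2CN^\varepsilon$. The Borel–Cantelli lemma gives $x_1\gtrsim N^{-1/r-\varepsilon}$ for almost every $\alpha$. The remaining terms thus contribute $O(N^{4/r+5\varepsilon})$, which is $O(N)$ for $r\ge5$ and small $\varepsilon$. ∎

## Appendix C. Proofs of the Main Theorems

### Proof of Theorem 1: upper bound

Let $N_0$ attain the minimum in (3). If $N_0\le1$, as happens when $k=2$, then $\delta_n(t)\ge2^{-m}$. The bound is then trivial, because the alternative is empty for $\rho>2R$.

Otherwise take $N=\lfloor N_0/2\rfloor$, so that $N^{-2m}+v_n\lesssim\delta_n(t)^2$. Reject when $T>Kv_n$.

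Under $H_0$ we have $\bar T=0$, so Lemma 10 bounds the size by $O(K^{-2})$. At separation $C\delta_n(t)$, with $C$ large in terms of $K$, Lemma 10 gives $\bar T\ge2Kv_n$. By Chebyshev's inequality, the type II error is
$$O\big(v_n^2/\bar T^2+v_n/\bar T\big)=O(1/K).$$
Choose $K$ large. ∎

### Proof of Theorem 1: lower bound

Let $N$ be the least positive integer with $\sqrt{S(N)}/n\ge(N+1)^{-2m}$. Minimality gives $\delta_n(t)^2\le2N^{-2m}$ and $N\lesssim n^{2/(4m+1)}$. For a small constant $c_0$, put
$$\gamma=c_0N^{-m},\qquad\kappa=\gamma N^{3/2}\le c_0N^{-1/2}.$$
Then $n\gamma^2\lesssim c_0^2\sqrt{S(N)}$.

*Step 1: the alternatives.* Let $u=t_0-g_*$, and consider
$$\psi(v)=\sum_{\nu=1}^Na_\nu\sin(2\pi\nu v/\Lambda),\qquad\sum_\nu a_\nu^2=\gamma^2,\qquad g_\psi=g_*-\psi(u).$$
We have $\|\psi\|_{\sup}+\|\psi'\|_{\sup}\lesssim\kappa$ and $\|g_\psi-g_*\|_m\lesssim c_0$, so $\|g_\psi\|_m\le R$. The range of $u$ contains a full period, so
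$$\inf_c\|g_\psi-g_*-c\|\gtrsim\gamma\gtrsim c_0\delta_n(t).$$
It suffices to find a mixture of such alternatives whose total variation distance from $(g_*,F_0)$ is $O(c_0^2)$.

We use two standard facts. First, a trigonometric polynomial $\phi$ of period $\Lambda$ and degree at most $N$ satisfies
$$\sum_{i=1}^n\phi(u(i/n))^2\lesssim n\int_0^\Lambda\phi^2+\int_0^\Lambda|\phi\phi'|\lesssim n\int_0^\Lambda\phi^2.\tag{10}$$
This holds because the points $u(i/n)$ are bounded and $1/(Rn)$-separated, and $N\lesssim n$.

Second, let $\xi,\xi'$ be independent vectors of uniform random signs, and let $\Gamma$ be symmetric with $\|\Gamma\|_{HS}^2\le1/2$. Two uses of $\cosh x\le e^{x^2/2}$ give
$$Ee^{\xi^\top\Gamma\xi'}\le Ee^{|\Gamma\xi|^2/2}\le\det(I-\Gamma^2)^{-1/2}\le e^{\|\Gamma\|_{HS}^2}.\tag{11}$$

*Step 2: the case $\sum_{\nu\le N}D_\nu^{-4}\le N$.* Keep the noise law $F_0$, and take $a_\nu=\gamma\xi_\nu/\sqrt N$. Even for unquantized data, the likelihood ratio of the mixture has second moment $Ee^{\xi^\top\Gamma\xi'}$, where $\xi^\top\Gamma\xi=\sum_i\psi(u(i/n))^2$.

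By (10), $\|\Gamma\|_{HS}\lesssim n\gamma^2/\sqrt N\lesssim c_0^2$, and (11) finishes this case. Taking $N\asymp n^{2/(4m+1)}$ in this argument also recovers the classical lower bound for unquantized data.

*Step 3: distorting the noise.* Now suppose that $S':=\sum_{\nu\le N}D_\nu^{-4}>N$. Then $n\gamma^2\lesssim c_0^2\sqrt{S'}$. Put
$$\Phi(v)=v+\psi(v),\qquad F_\psi=F_0\circ\Phi^{-1}.$$
The density of $F_\psi$ is $(f_0/\Phi')\circ\Phi^{-1}$, and $\int_0^\Lambda(\psi'')^2\lesssim c_0^2$. So $F_\psi$ belongs to the noise class for small $c_0$.

Fix a design point. Let $\bar u_j=u+t_j-t_0$, and define $u_j$ by $\Phi(u_j)=\Phi(u)+t_j-t_0$. The probability of $\{y\le t_j\}$ is $F_0(\bar u_j)$ under the null and $F_0(u_j)$ under $(g_\psi,F_\psi)$.

If $D_\nu=0$ for some $\nu\le N$, use that frequency alone. Every $\tau_j$ is then a period of $\psi$, so $u_j=\bar u_j$ and the two laws coincide. Otherwise take
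$$a_\nu=\frac{\gamma\,\xi_\nu}{D_\nu^2\sqrt{S'}},\qquad\mathcal D=\sum_\nu a_\nu^2D_\nu^2.$$
By Cauchy–Schwarz, $n\mathcal D\le n\gamma^2\sqrt{N/S'}\lesssim c_0^2\sqrt N$.

*Step 4: an expansion that is uniform in the cell widths.* Let $\zeta_j=\nabla_j\psi(\bar u_{j-1})$ and $Z=\sum_j|\zeta_j|$. Then $|\zeta_j|\lesssim\kappa\tau_j$ and $Z\lesssim\kappa$. With $\sum_i$ denoting summation over design points, (10) and Cauchy–Schwarz give
$$\sum_i\zeta_j^2\lesssim n\tau_j\mathcal D,\qquad\sum_iZ^2\lesssim n\min(\mathcal D,\gamma^2),\qquad\|\nabla_j\psi'\|_{\sup}^2\lesssim N^3\tau_j\mathcal D.\tag{12}$$
The definition of $u_j$ gives the exact identities
$$\Phi(u_j)-\Phi(\bar u_j)=-\sum_{l\le j}\zeta_l,\qquad\Phi(u_j)-\Phi(u_{j-1}+\tau_j)=-\nabla_j\psi(u_{j-1}).$$
Since $\Phi'=1+O(\kappa)$, they imply
$$u_j-\bar u_j=-\sum_{l\le j}\zeta_l+O(\kappa Z),$$
$$u_j-u_{j-1}-\tau_j=-\zeta_j+O\big(\kappa|\zeta_j|+Z\|\nabla_j\psi'\|_{\sup}\big).$$

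Put $G_j(v)=F_0(v+\tau_j)-F_0(v)$, so that $|G_j'|+|G_j''|\lesssim\tau_j$. Under the null, cell $j$ has probability $G_j(\bar u_{j-1})\asymp\tau_j$. Under the alternative its probability is
$$G_j(u_{j-1})+F_0(u_j)-F_0(u_{j-1}+\tau_j)=G_j(\bar u_{j-1})+B_j+R_j,$$
where
$$B_j=-G_j'(\bar u_{j-1})\sum_{l<j}\zeta_l-f_0(\bar u_j)\zeta_j,$$
$$|R_j|\lesssim\kappa\tau_jZ+\kappa|\zeta_j|+Z\|\nabla_j\psi'\|_{\sup}.$$
The term $B_j$ is linear in $(a_\nu)$, and $|B_j|\lesssim\kappa\tau_j$. By (12) and $\kappa^2=N^3\gamma^2$,
$$\sum_i\sum_j\frac{B_j^2}{\tau_j}\lesssim n\mathcal D,\qquad\sum_i\sum_j\frac{R_j^2}{\tau_j}\lesssim\kappa^2n\mathcal D\lesssim c_0^4.\tag{13}$$
The lowest cell is unchanged. The highest cell has null probability $\asymp1$, and its change is minus the sum of the others. It therefore adds only a constant factor to the bounds in (13).

*Step 5: the mixture.* Drop the terms $R_j$ to obtain a linearized model. For small $c_0$, its cell probabilities are at least half the null probabilities. By (13) and subadditivity of the squared Hellinger distance, it is within total variation distance $O(c_0^2)$ of the true model, for every $\xi$.

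In the linearized model, observation $i$ has likelihood ratio $1+b_i(\xi)$, with $b_i$ linear in $\xi$ and centered under the null. The likelihood ratio of the mixture has second moment
$$E_{\xi,\xi'}\prod_i\big(1+E_0[b_i(\xi)b_i(\xi')]\big)\le Ee^{\xi^\top\Gamma\xi'},$$
where $\xi^\top\Gamma\xi'=\sum_iE_0[b_i(\xi)b_i(\xi')]$. The first bound in (13) holds for all real coefficient vectors, so
$$0\preceq\Gamma\preceq\frac{Cn\gamma^2}{S'}\operatorname{diag}(D_\nu^{-2}).$$
Hence $\|\Gamma\|_{HS}\lesssim n\gamma^2/\sqrt{S'}\lesssim c_0^2$. Apply (11), and choose $c_0$ so that the total variation distance is below $1-\eta$. ∎

### Proof of Theorem 2

If $k=2$, every $D_\nu$ is zero, so $\delta_n(t)=1$.

If $k=3$, then $D_\nu^2=\sin^2(\pi\nu/M)/\ell$. Since $D_M=0$, only $N<M$ can attain the minimum in (3). Also $S(N)\gtrsim\ell^{-2}$ for $N\ge1$. These facts give the lower bound. For $\nu\le M/2$ we have $D_\nu^2\gtrsim\ell\nu^2$. Thus $S(\lfloor M/2\rfloor)\lesssim\ell^{-2}$, which gives the upper bound.

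If $k=4$, let $\tau\asymp h$ be the smaller width, and take $N=\lfloor\Lambda/(2\tau)\rfloor$. The wider cell gives $D_\nu^2\gtrsim\ell\nu^2$ for $\nu\le M/2$. The narrower cell gives $D_\nu^2\gtrsim h\nu^2\gtrsim1$ for $M/2<\nu\le N$. Therefore $S(N)\lesssim N+\ell^{-2}\lesssim1/h$. Apply Theorem 1. ∎

### Proof of Theorem 3

The case $k\le3$ follows from Theorem 2. For $k\ge4$, let $\alpha=(\tau_j/\ell)_{j\ne j_*}\in\mathbb R^r$. With constants depending on $t$, we have $D_\nu\gtrsim1$ unless $M$ divides $\nu$, and $D_{qM}\asymp[\![q\alpha]\!]$. Hence
$$S(N)\asymp N+H_\alpha(\lfloor N/M\rfloor).$$
The minimum over $N\ge1$ of $N^{-2m}+\sqrt{H_r(N)}/n$ has order $\varrho_{n,k}^2$. Parts 1 and 3 now follow from Theorem 1 and Lemma 11.

For part 2 we use the following classical fact (Cassels, 1957, Chapter V). If $1,\alpha_1,\dots,\alpha_r$ form a basis of a real number field of degree $r+1$, then $\inf_qq^{1/r}[\![q\alpha]\!]>0$. Here $\alpha_j=2^{-j/(r+1)}$, and the field is $\mathbb Q(2^{1/(r+1)})$. ∎

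### Proof of Theorem 4

It is enough to prove the analogue of Theorem 1.

*Lower bound.* Use the construction above with $g_*(x)=3x$. The range of $u$ contains two periods of $\psi$. If $e(v)=\psi(v)-\sigma v-c$, then $e(v+\Lambda)-e(v)=-\sigma\Lambda$, so $|\sigma|\lesssim\|e\|$. It follows that $\gamma\lesssim\|\psi-c\|\lesssim\|e\|$. Thus $g_\psi$ is at distance $\gtrsim\gamma$ from every affine function.

*Upper bound.* As before, we may assume $N_0\ge2$, so that $k\ge3$. For $j=j_*$ and $b\in[3\ell/R,\ell/3]$, define
$$\Xi(b)=\int_0^{1/2}\big[Y_j^0(x+b)-Y_{j-1}^0(x)\big]dx=\int_0^{1/2}(Y_j^0-Y_{j-1}^0)+\int_{1/2}^{1/2+b}Y_j^0-\int_0^bY_j^0.$$
Let $\hat b$ be the smallest minimizer of $|\Xi|$, and put $\hat\beta=\ell/\hat b\in[3,R/3]$. Apply the test of Theorem 1 with $g_*(x)=\hat\beta x$, conditionally on subsample $0$. Its power bound remains valid, because this $g_*$ lies in $\mathcal L$ and satisfies Condition (G).

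Now suppose that $g(x)=\beta x+c$ lies in $\mathcal L$. Let $\bar\Xi$ be $\Xi$ with each $Y_l^0$ replaced by $F(t_l-g)$. Then $\bar\Xi(\ell/\beta)=0$ and $\bar\Xi'\le-3/(2L)$.

Each of the three integrals in the second expression for $\Xi$ has variance $O(\ell/n)$ and bias $O(\sqrt\ell/n)$. After centering, the last two are linear interpolations of partial sums of independent variables. Doob's inequality gives
$$E\sup_b|\Xi(b)-\bar\Xi(b)|^2\lesssim\ell/n.$$
Since $|\bar\Xi(\hat b)|\le2\sup|\Xi-\bar\Xi|$, we obtain $E(\hat b-\ell/\beta)^2\lesssim\ell/n$. So $\theta=\beta/\hat\beta-1$ satisfies $E\theta^2\lesssim(n\ell)^{-1}$.

Here $\nabla_jd=\theta\tau_j$ for every $j$. Lemma 10 gives $\bar T\lesssim n\ell\theta^2v_n$, and hence $E|T|\lesssim v_n$. The number $v_n$ does not depend on $\hat\beta$. By Markov's inequality, the size is $O(1/K)$. ∎

### Proof of Theorem 5

For part 1, let $h$ be the smallest multiple of $\Delta$ that is at least $n^{-2/(4m+1)}$. For large $n$ we have $h\le1/4$. Retain three thresholds in $[-1,1]$ whose gaps are $h$ and the largest multiple of $\Delta$ not exceeding $\sqrt h$. Theorem 2(3) and Theorem 4 give the upper bound.

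For the lower bound, take $\psi(v)=c_0\Delta^m\sin(2\pi v/\Delta)$ in Step 3 of the lower bound in Theorem 1, with any threshold serving as $t_0$. All threshold differences are periods of $\psi$. The null and the alternative therefore give the same quantized law, at separation $\gtrsim\Delta^m$. Step 2 supplies the term $n^{-2m/(4m+1)}$ for any quantizer.

For part 2, retain the thresholds $0,4^{-i},2^{-i}$ with $4^{-i}\asymp n^{-2/(4m+1)}$, and apply Theorem 2(3) and Theorem 4. The lower bound again comes from Step 2. Finally, the cell $(2^{-i-1},2^{-i}]$ has probability at most $L2^{-i-1}$, so the entropy is bounded in terms of $L$. ∎
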